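# Decision Scoring Rules When Utility Is Not Observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal consults experts, takes an action, and pays the experts according to what that action lets her observe. If she observes her own utility, shares in it buy honest advice. We ask what she can do if she does not. We treat all finite decision problems, with risk-neutral experts, a common prior and bounded payments. We judge a truthful mechanism by its regret when any one expert may misreport in a way that costs him at most $\delta$.

Suppose first that no expert is indispensable, in the sense that the others' information suffices for an optimal decision. We show that the optimal regret, in the worst case over information structures, is $0$, $\Theta(\delta)$, $\Theta(\sqrt\delta)$ or $\Theta(1)$. The four classes are exactly the four classes of partial-monitoring games in online learning. In particular, optimal decisions can be strictly incentivized for all such information structures if and only if the problem is locally observable. For two experts, a zero-sum rule then does so in dominant strategies and without knowledge of the prior.

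If an expert can be indispensable, no finite list of rates exists. For every $\alpha\in[1/2,1]$, we give a locally observable problem with at most eight states and seven actions whose regret is $\delta^\alpha$ up to logarithmic factors.

## 1 Introduction

A manufacturer must decide whether to accept a batch of parts, reject it, or pay for an inspection. It asks an engineer. If the batch is accepted, any defects will surface long after the engineer has been paid. If it is rejected, nobody will learn whether it was good. Only an inspection tests the advice, and the purpose of the advice was to avoid needless inspections. For which decisions can honest advice be bought? How much decision quality must be given up to check it? When does a second opinion help?

Proper scoring rules pay for predictions of events that will be observed regardless of the decision (Gneiting and Raftery, 2007). Oesterheld and Conitzer (2020) characterize the analogous rules for recommendations: the principal gives or sells the expert shares in her utility. This requires that she can write contracts on her utility. Our manufacturer cannot, and neither can a principal whose decisions pay off decades later. We drop this requirement and let each action generate arbitrary evidence about the state.

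**Contributions** Our model (Section 2) has finitely many states and actions, risk-neutral experts with a common prior, and scores in $[-1,1]$. The principal can commit to lotteries. She guards against any single expert making a misreport that costs him at most $\delta$. We call the experts' information *redundant* if removing any one of them does not lower its decision value.

We show that strict incentives for optimal decisions exist for all redundant information structures exactly when the problem is *locally observable* (Section 3). We then determine the optimal regret under redundancy for every finite problem, up to constant factors (Section 4). Finally, we show that without redundancy the locally observable class splits into a continuum of rates (Section 5). The table gives the worst case over information structures. Its last column is the known classification of online learning with partial monitoring, for deterministic feedback.

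| Problem | Redundant information | Arbitrary information | Learning regret in $T$ rounds |
|---|---|---|---|
| Trivial | $0$ | $0$ | $0$ |
| Locally observable, nontrivial | $\Theta(\delta)$ | every exponent in $[1/2,1]$ occurs | $\Theta(T^{1/2})$ |
| Globally but not locally observable | $\Theta(\sqrt\delta)$ | $\Theta(\sqrt\delta)$ | $\Theta(T^{2/3})$ |
| Not globally observable | $\Theta(1)$ | $\Theta(1)$ | $\Theta(T)$ |

Section 6 discusses related work. The proofs are in the appendices.

## 2 Setup

A *decision problem* has finite sets of states $\Theta$, actions $A$ and outcomes $\Omega$. Action $a$ gives the principal utility $u_a(\theta)$ and produces an outcome $\omega\sim P(\cdot\mid a,\theta)$. She observes only $\omega$.

For a belief $p\in\Delta(\Theta)$, let $U(p)=\max_a u_a\cdot p$, and let $A(p)$ be the set of maximizers. For a lottery $\pi\in\Delta(A)$, write $u_\pi=\sum_a\pi(a)u_a$ and $\operatorname{reg}(\pi,p)=U(p)-u_\pi\cdot p$. The *cell* of $a$ is $C_a=\{p:a\in A(p)\}$. An action is *essential* if its cell has nonempty interior in $\Delta(\Theta)$. The essential cells cover $\Delta(\Theta)$, because their union is closed and dense. The problem is *trivial* if one action is optimal at every belief.

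There are $n$ risk-neutral experts. Expert $i$ privately observes $e_i$ from a finite set $H_i$. An *information structure* $I$ is a commonly known joint distribution of $\theta$ and $e=(e_1,\dots,e_n)$. Let $p_e$ and $p_{e_{-i}}$ be the posteriors given all signals and given all but the $i$th. Put

$$v=\mathbb E\,U(p_e),\qquad v_{-i}=\mathbb E\,U(p_{e_{-i}}),\qquad K=\sum_{i=1}^n(v-v_{-i}).$$

We call $I$ *redundant* if $K=0$. This holds, for example, if every piece of evidence is known to at least two experts.

A *mechanism* assigns to each report profile $\hat e$ a lottery $\pi_{\hat e}$ and scores $s_i(\hat e,a,\omega)\in[-1,1]$. Scores may also depend on the principal's coin flips, since we can replace them by their conditional expectations.

**Definition 1.** A *deviation* is a reporting strategy $H_i\to\Delta(H_i)$ for one expert $i$, played while the others are honest. Its *cost* is the resulting drop in $i$'s ex ante expected score. Its *regret* is $v$ minus the principal's resulting expected utility. Honest reporting counts as a deviation of cost $0$. A mechanism is *proper* if no deviation has negative cost. A proper mechanism is *strictly proper w.r.t. the decision* if every deviation of cost $0$ has regret $0$.

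Strict propriety thus means that honest reports lead to an optimal action with probability one, and that every harmful deviation is costly. Asking for signals loses no generality. Given an equilibrium of any other mechanism, the principal can play it on the experts' behalf, which only removes deviations.

**Definition 2.** Let $\rho(\delta,I)$ be the infimum, over proper mechanisms, of the largest regret of a deviation of cost at most $\delta$. Let $R_n(\delta)$ be the supremum of $\rho(\delta,I)$ over all structures with $n$ experts. Let $R_n^{\rm red}(\delta)$ be the supremum over the redundant ones.

For one interpretation, scale the scores to $[-B,B]$ and give an expert an unknown private stake in the decision, with values in $[0,1]$. His best response is then a deviation of cost at most $\delta=1/B$. Throughout, asymptotic notation refers to $\delta\to0$ with the problem and $n$ fixed.

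The state-dependent expected payments that action $a$ can support form the linear space

$$V_a=\Big\{\theta\mapsto\sum_\omega P(\omega\mid a,\theta)s(\omega)\;:\;s\in\mathbb R^\Omega\Big\}.$$

It contains the constants. For $S\subseteq A$, write $V(S)=\sum_{a\in S}V_a$.

**Definition 3.** The problem is *globally observable* if $u_a-u_b\in V(A)$ for all essential $a,b$. It is *locally observable* if $u_a-u_b\in V(A(p))$ for every full-support belief $p$ and all essential $a,b\in A(p)$.

These are the usual notions from partial monitoring, and the second implies the first (Appendix A).

**Example 1** (Shares)**.** In the setting of Oesterheld and Conitzer, utility is a function of the outcome, so $u_a\in V_a$. The principal can act optimally on the reports and pay each expert a fixed positive multiple of her utility. This gives $R_n(\delta)=O(\delta)$.

**Example 2** (Inspection)**.** A batch is good or bad. Accepting a good batch or rejecting a bad one gives utility $1$, and the opposite choices give $0$. Neither action reveals anything. Inspecting gives utility $3/4$ and reveals the state. Every tie involves inspection, so the problem is locally observable.

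Now take a single expert who knows the state. A principal who acts optimally never inspects, so each report earns a state-independent score. Propriety forces the two scores to be equal, and lying is then free. Hence no mechanism is strictly proper w.r.t. the decision.

If inspection gives utility $1/4$ instead, the problem is globally but not locally observable. Without inspection it is not globally observable.

## 3 Second opinions replace shares exactly in locally observable problems

In Example 2, suppose that one expert says "accept" and another says "reject". Following one of them at random gives utility $1/2$ in both states. Inspecting gives $3/4$ and also shows who was right. So the principal can check the advice at no loss. Every locally observable problem has this feature.

**Lemma 3.1.** *Suppose the problem is locally observable. Then there is $\beta>0$ with the following property. For every nonempty set $S$ of essential actions, there are a lottery $\pi_S$ and functions $s^S_{ab}=-s^S_{ba}\colon A\times\Omega\to[-1,1]$, for $a,b\in S$, such that in every state $\theta$,*

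$$u_{\pi_S}(\theta)\ge\frac1{|S|}\sum_{a\in S}u_a(\theta)\qquad\text{and}\qquad \mathbb E_{\pi_S}\big[s^S_{ab}\mid\theta\big]=\beta\big(u_a(\theta)-u_b(\theta)\big).$$

**Definition 4.** A *second-opinion rule* asks two experts to recommend essential actions $a$ and $b$. If $a=b$, it takes that action. Otherwise it runs a lottery $\pi$ with $u_\pi\ge(u_a+u_b)/2$ in every state. The two scores sum to zero. In every state $\theta$, the first expert's expected score is $\beta(u_a(\theta)-u_b(\theta))$, for a fixed $\beta>0$.

Under such a rule, each expert in effect holds shares in his own recommendation and is short in the other's. He cannot influence the short position. So it is a dominant strategy to recommend an action that he believes optimal, and every suboptimal recommendation is strictly worse.

The rule needs neither a prior nor a subsidy. It also tolerates both experts deviating at once. If each gives up at most $\delta$, the principal loses at most $\delta/\beta$ relative to the average value of their honest recommendations.

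**Theorem 3.2.** *For every finite decision problem and every $n\ge2$, the following are equivalent.*

1. *The problem is locally observable.*
2. *A second-opinion rule exists.*
3. *Every redundant information structure with $n$ experts admits a mechanism that is strictly proper w.r.t. the decision.*

The positive direction does not need exact redundancy. The loss is controlled by the total marginal value $K$ of the experts' information.

**Theorem 3.3.** *In a locally observable problem, for every information structure $I$ with $n\ge1$ experts and every $\delta>0$,*

$$\rho(\delta,I)\le\frac{(n+1)\delta}{\beta}+2\sqrt{\frac{\delta K}{\beta}}.$$

The mechanism compares the best action given all reports with the best actions given all reports but one. Expert $i$'s expected score is proportional to his marginal value $v-v_{-i}$, less a term common to all experts. Oesterheld and Conitzer (2020, Section 6.4) ask for rewards that track the usefulness of information, and show that this conflicts with always deciding optimally in generic settings. Our mechanism gives up some decision quality when $K>0$.

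## 4 Four rates when no expert is indispensable

**Theorem 4.1.** *For every finite decision problem and every fixed $n\ge2$,*

$$R_n^{\rm red}(\delta)=\begin{cases}0&\text{if the problem is trivial,}\\ \Theta(\delta)&\text{if it is nontrivial and locally observable,}\\ \Theta(\sqrt\delta)&\text{if it is globally but not locally observable,}\\ \Theta(1)&\text{if it is not globally observable.}\end{cases}$$

The lower bounds allow the principal to tailor the mechanism to the prior and to score the experts against each other's reports. They rest on a structure in which two experts have *independent* signals, yet each knows enough to decide optimally. Comparing their reports gives no incentives, so all incentives must come from outcomes.

Without local observability, the relevant outcomes can be obtained only from actions that are clearly suboptimal. Taking such actions with probability $\gamma$ loses order $\gamma$. It deters only those lies whose harm is at least of order $\delta/\gamma$. Balancing the two terms gives $\sqrt\delta$.

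## 5 A continuum of rates when an expert can be indispensable

Without redundancy, the number of experts does not affect the worst case.

**Proposition 5.1.** *For every finite decision problem and every $n$, we have $R_n=R_1$. If the problem is nontrivial and locally observable, then $R_1(\delta)$ is $\Omega(\delta)$ and $O(\sqrt\delta)$. In the other three cases, $R_1$ has the rate given in Theorem 4.1.*

One might expect the remaining class to split in two, with rate $\delta$ when something like shares is available and rate $\sqrt\delta$ otherwise. In fact everything in between occurs.

**Theorem 5.2.** *For every $\alpha\in[1/2,1]$, there are a locally observable problem with at most eight states and seven actions, and constants $c,C>0$, such that for all sufficiently small $\delta$,*

$$\frac{c\,\delta^\alpha}{\log^4(1/\delta)}\le R_1(\delta)\le C\delta^\alpha.$$

Examples 1 and 2 give the endpoints. The following family gives the rest.

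**Example 3.** Fix $\mu,\nu\ge2$ and let $D=\operatorname{diag}(1/\mu,\nu)$. The states are $o$, $z$ and three pairs $F_i=\{x_i,y_i\}$, with $i\in\{1,2,3\}$ read modulo $3$. Define $\varphi(o)=(0,0)$, $\varphi(x_i)=(1,0)$ and $\varphi(y_i)=(1,1)$. There are seven actions.

- Three *audits* $h_1,h_2,h_3$ reveal the state. Audit $h_i$ has utility $0$ on $F_i\cup\{o\}$ and $-1$ elsewhere.
- Three *links* $a_1,a_2,a_3$ have *alarm sets* $Z_{a_i}=F_{i+2}\cup\{z\}$. On its alarm set, a link has utility $-3$ and outcome "alarm". Elsewhere it has utility $0$. It then gives outcomes $1$ and $2$ with probabilities equal to the two coordinates of $\varphi(\theta)/(2\nu)$, and outcome $0$ otherwise. There is one exception: on $F_3$, the link $a_3$ uses $D\varphi(\theta)/(2\nu)$.
- The action $a_0$ has alarm set $Z_{a_0}=\Theta\setminus\{o,y_1,z\}$. Its outcome is "alarm" on this set and $0$ elsewhere. Its utility is $0$ on $\{y_1,z\}$ and $-3$ elsewhere.

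We will show that this problem has exponent

$$\alpha=\frac{\log(\mu\nu)}{\log(\mu\nu^2)}.$$

For instance, $\mu=3$ and $\nu=2$ give a problem with rational data and the irrational exponent $\log6/\log12$.

Here is the intuition. The expert's expected score is a convex function $G$ of his belief. Describe a belief on $F_1\cup\{o\}$ by $\xi=\mathbb E\varphi$. The links let the expert move unnoticed from $F_1$ to $F_2$ to $F_3$ and back to $F_1$, where he arrives at $D\xi$. Without audits, $G$ must therefore be invariant under $D$.

On the other hand, deterring misuse of $a_0$ requires $G$ to be lower at $\xi=(1,1)$ than at $\xi=0$. The negative of a suitably weighted geometric mean of $\xi_1$ and $\xi_2$ meets both demands, but its slope is unbounded. Bounded scores must truncate it, and audits must pay for the truncation error. The exponent records this trade-off.

We do not know how to read off the rate of $R_1$ for an arbitrary locally observable problem. Whatever it is, a second expert with the same information brings it down to $O(\delta)$.

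## 6 Related work

### 6.1 Decision scoring rules

Othman and Sandholm (2010) and Oesterheld and Conitzer (2020) study scoring when the principal follows the advice. Chen, Kash, Ruberry and Shnayder (2014) obtain strict propriety by trying every action with positive probability and scaling up the scores. Our $O(\sqrt\delta)$ bound is their idea under a payment cap. Hudson (2025) uses zero-sum scores for experts who hold identical beliefs.

In these papers, the principal's preferences are over the outcomes that she observes. For an expected-utility maximizer, local observability then holds automatically. Our second-opinion rule is zero-sum like Hudson's, but it permits arbitrary differences in belief and unobserved utility. It elicits only recommendations.

### 6.2 Limited verification and interested experts

Azrieli, Chambers, Healy and Lambert (2025) and Xia (2025) characterize what can be elicited or incentivized from a fixed noisy experiment, using spaces like our $V_a$. In our setting the advice itself selects the experiment. Azrieli (2021) pays experts by comparing their reports, and Rahman (2012) relates enforceability to the detectability of deviations.

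Boutilier (2012), Wüthrich, York and Parkes (2023) and Cowgill (2026) study experts with a stake in the decision. Wüthrich et al. bound manipulation in terms of the ratio of stakes to budget, which plays the role of our $\delta$. Cowgill finds a $2/3$-power law for the profit cost of private forecasts. In these models the predicted event is observed whichever action is taken.

Redundancy is a decision-theoretic relative of nonexclusive information (Postlewaite and Schmeidler, 1986) and informational smallness (McLean and Postlewaite, 2002). The payments behind Theorem 3.3 have the form of Groves (1973) payments. Leaving one agent out of the decision is an idea of Faltings (2004).

### 6.3 Partial monitoring

The observability conditions and the classification of learning rates come from a line of work completed by Bartók et al. (2014) and Lattimore and Szepesvári (2019). We borrow two ideas from it. One is to perturb a belief in a direction that the optimal actions cannot see. The other is to replace a lottery by one that is no worse and more informative, as in the water transfer construction used by Lattimore and Szepesvári (2020). Lemma 3.1 is a one-shot version of the latter, and Example 2 is their costly matching pennies game. To our knowledge, the connection to incentives for advice and the continuum of rates in Theorem 5.2 are new.

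## A Background: observability

**Lemma A.1.** *Let $W$ be a connected set of beliefs and $X\subseteq\mathbb R^\Theta$ a subspace. Suppose that $u_a-u_b\in X$ whenever essential actions $a,b$ are optimal at a common point of $W$. Then $u_a-u_b\in X$ for all essential $a,b$ whose cells meet $W$.*

*Proof.* Group the essential actions by the coset $u_a+X$, and take the union of the cells in each group. These finitely many closed sets cover $W$ and are disjoint on $W$. By connectedness, only one of them meets $W$. □

**Lemma A.2.** *A locally observable problem is globally observable. Moreover, it satisfies $u_a-u_b\in V(A(q))$ for every belief $q$ and all essential $a,b\in A(q)$.*

*Proof.* For the first claim, apply Lemma A.1 to the set of full-support beliefs, with $X=V(A)$. For the second, let $W$ consist of the full-support beliefs in a ball around $q$ so small that $A(p)\subseteq A(q)$ throughout it. Every essential cell containing $q$ meets $W$, because it is convex and has nonempty interior. Apply Lemma A.1 with $X=V(A(q))$. □

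The usual definitions concern *neighbors*, meaning essential $a,b$ with $\dim(C_a\cap C_b)=|\Theta|-2$. The local one requires $u_a-u_b\in V(N_{ab})$, where $N_{ab}$ is the set of actions optimal throughout $C_a\cap C_b$. A relative interior point $p$ of $C_a\cap C_b$ has full support and satisfies $A(p)=N_{ab}$. So Definition 3 implies the usual condition.

Conversely, take a small ball around a full-support $p$ and delete all cell intersections of dimension below $|\Theta|-2$. What remains is connected, and Lemma A.1 with $X=V(A(p))$ gives Definition 3. The same deletion from the interior of the simplex shows that the two global notions agree.

We will use one inequality repeatedly. Let $t_{i,\hat e}\in[-1,1]^\Theta$ be expert $i$'s expected score after reports $\hat e$, as a function of the state. Say that action $a$ *sees* $d\in\mathbb R^\Theta$ if $d$ is not orthogonal to $V_a$. Thus $a$ sees $p'-p$ exactly when its outcome distribution differs under $p$ and $p'$. Since $t_{i,\hat e}$ is a $\pi_{\hat e}$-average of vectors in $V_a\cap[-1,1]^\Theta$,

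$$|t_{i,\hat e}\cdot d|\le\|d\|_1\;\pi_{\hat e}(\{a:a\text{ sees }d\}).\tag{1}$$

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

We use strict complementarity (Goldman and Tucker, 1956): every finite zero-sum game has a pair of optimal strategies in which each player gives positive probability to every pure best response to the other's strategy.

Let $m=|S|^{-1}\sum_{a\in S}u_a$. Consider the game in which the maximizer picks $a\in A$, the minimizer picks $\theta$, and the payoff is $u_a(\theta)-m(\theta)$. The uniform lottery on $S$ guarantees $0$, so the value is nonnegative.

If the value is positive, perturbing an optimal strategy gives a lottery $\pi_S$ with full support and $u_{\pi_S}\ge m$.

If the value is zero, take a strictly complementary pair $(\pi_S,q)$. Then $u_{\pi_S}\ge m$, and the support of $\pi_S$ is $A(q)$. The uniform lottery on $S$ is also optimal, so $S\subseteq A(q)$.

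In both cases, Lemma A.2 gives $u_a-u_b\in V(\operatorname{supp}\pi_S)$ for all $a,b\in S$. So there are functions $f_{ab}=-f_{ba}$ with

$$u_a(\theta)-u_b(\theta)=\sum_{a'\in\operatorname{supp}\pi_S}\ \sum_\omega P(\omega\mid a',\theta)f_{ab}(a',\omega).$$

Set $s^S_{ab}(a',\omega)=\beta f_{ab}(a',\omega)/\pi_S(a')$ on the support and $0$ off it. There are finitely many triples $(S,a,b)$, so one $\beta>0$ keeps all values in $[-1,1]$. □

### B.2 Proof of Theorem 3.3

Given reports $\hat e$, let $b_0$ be an essential action optimal for $p_{\hat e}$. For $i\ge1$, let $b_i$ be an essential action optimal for $p_{\hat e_{-i}}$, chosen as a function of $\hat e_{-i}$ alone. Posteriors after events of probability zero are fixed arbitrarily.

Fix $0<\eta\le1/(n+1)$. Put $\eta_0=1-n\eta$ and $\eta_i=\eta$ for $i\ge1$. Let $S=\{b_0,\dots,b_n\}$ and $w=\sum_{i=0}^n\eta_iu_{b_i}$. The lottery that picks $b_i$ with probability $\eta_i$ gives each member of $S$ probability at least $\eta$. So it can be written as $\eta\cdot\operatorname{unif}(S)+(1-\eta)\pi'$ for some lottery $\pi'$.

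With probability $1-\eta$, the mechanism runs $\pi'$ and pays nothing. With probability $\eta$, it runs $\pi_S$ and pays expert $j$ the score $\sum_i\eta_i s^S_{b_ib_j}\in[-1,1]$. In every state, the principal's expected utility is at least $w$, and expert $j$'s expected score is

$$\beta\eta\,(w-u_{b_j}).$$

Expert $j$ cannot affect $b_j$, so he seeks to maximize $\mathbb E\,w$. Under any deviation of his, $b_0$ is a randomized function of $e$, and each other $b_i$ is a randomized function of $e_{-i}$. Hence $\mathbb E\,u_{b_0}\le v$ and $\mathbb E\,u_{b_i}\le v_{-i}$, with equality under honesty. So the mechanism is proper, and honesty gives $\mathbb E\,w=v-\eta K$.

A deviation of cost at most $\delta$ lowers $\mathbb E\,w$ by at most $\delta/(\beta\eta)$. Its regret is therefore at most

$$\eta K+\frac{\delta}{\beta\eta}.\tag{2}$$

Take $\eta=\min\{1/(n+1),\sqrt{\delta/(\beta K)}\}$, reading the second entry as $\infty$ if $K=0$. □

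### B.3 A redundant structure with independent signals

**Lemma B.1.** *Let $p_0$ have full support and let $a,b\in A(p_0)$. Let $d$ satisfy $\sum_\theta d(\theta)=0$, $\|d\|_1=1$ and $g:=(u_a-u_b)\cdot d>0$. For $n\ge2$ and all sufficiently small $\epsilon>0$, there is a redundant structure with all $p_e\in\{p_0,p_0\pm\epsilon d\}$ such that the following holds. Every proper mechanism has a deviation of cost at most $\epsilon\gamma$ and regret at least $\epsilon g/8$, where $\gamma$ is the probability under honest reports of taking an action that sees $d$.*

*Proof.* Take $\epsilon$ so small that $p_\pm=p_0\pm\epsilon d$ are beliefs and $U$ is affine on each segment $[p_0,p_\pm]$. Let $e_1,e_2$ be independent uniform signs, give the other experts constant signals, and set

$$p_e=p_0+\tfrac12(e_1+e_2)\epsilon d.$$

Either sign alone gives the posterior $(p_0+p_\pm)/2$. So

$$v_{-1}=v_{-2}=\tfrac14U(p_+)+\tfrac12U(p_0)+\tfrac14U(p_-)=v,$$

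and the structure is redundant.

Consider expert 1's two deviations "always report $+$" and "always report $-$". Their costs are nonnegative and sum to

$$\frac14\sum_{e_2=\pm}\big(t_{1,(+,e_2)}-t_{1,(-,e_2)}\big)\cdot\epsilon d.$$

By (1), this is at most $\epsilon\gamma$. So each of the two costs at most $\epsilon\gamma$. The same holds for expert 2.

Let $\pi$ be the lottery after reports $(+,-)$. If expert 1 always reports $+$, then with probability $1/4$ this lottery is used at posterior $p_-$. If expert 2 always reports $-$, then with probability $1/4$ it is used at $p_+$. Finally,

$$\operatorname{reg}(\pi,p_+)+\operatorname{reg}(\pi,p_-)\ge u_a\cdot p_++u_b\cdot p_--2U(p_0)=\epsilon g.$$

So one of these two deviations has regret at least $\epsilon g/8$. □

**Lemma B.2.** *If the problem is not locally observable, then $p_0,a,b,d$ in Lemma B.1 can be chosen so that honest reporting has regret at least $\kappa\gamma$. Here $\kappa>0$ depends neither on the mechanism nor on the sufficiently small $\epsilon$.*

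*Proof.* Take $p_0,a,b$ violating Definition 3. Choose $d$ orthogonal to $V(A(p_0))$ with $(u_a-u_b)\cdot d>0$ and $\|d\|_1=1$. Its entries sum to zero because $V(A(p_0))$ contains the constants. Only actions outside $A(p_0)$ see $d$. All such actions have regret at least some $\kappa>0$ in a neighborhood of $p_0$. □

### B.4 Proof of Theorem 3.2

$1\Rightarrow2$. Apply Lemma 3.1 to $S=\{a,b\}$ when $a\ne b$. When $a=b$, take that action and pay nothing.

$2\Rightarrow1$. Let $a,b\in A(p)$ be essential. The rule's lottery is at least as good as their average, so it is supported on $A(p)$. Its expected score $\beta(u_a-u_b)$ therefore lies in $V(A(p))$.

$1\Rightarrow3$. Use (2) with $\eta=1/(n+1)$ and $K=\delta=0$.

$3\Rightarrow1$. Suppose the problem is not locally observable, and take the structure of Lemma B.2. Zero regret under honesty forces $\gamma=0$. Lemma B.1 then gives a deviation with cost $0$ and positive regret. □

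## C Proof of Theorem 4.1

*Upper bounds.* In a trivial problem, take the action that is always optimal. The locally observable case is Theorem 3.3 with $K=0$. Regret never exceeds the range $\bar u$ of the utility function, which covers the last case.

Now suppose the problem is globally observable. Fix an essential action $\bar a$, and let $b_0$ be as in Appendix B.2. With probability $1-\gamma$, take $b_0$ and pay nothing. With probability $\gamma$, take a uniformly random action and pay every expert a score with statewise expectation $\beta'(u_{b_0}-u_{\bar a})$. As in Appendix B.1, such scores exist in $[-1,1]$ for a constant $\beta'>0$.

This mechanism is proper. A deviation of cost at most $\delta$ has regret at most $\gamma\bar u+\delta/(\beta'\gamma)$. Taking $\gamma=\sqrt\delta$ gives $O(\sqrt\delta)$. This argument does not use redundancy.

*Lower bounds.* We apply Lemma A.1 with $W$ the set of full-support beliefs.

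Suppose the problem is nontrivial. Lemma A.1 with $X=\{0\}$ gives a full-support $p_0$ and $a,b\in A(p_0)$ with $u_a\ne u_b$. The nonzero vector $u_a-u_b$ has mean zero under $p_0$, so it is not constant, and a direction $d$ as in Lemma B.1 exists. Since $\gamma\le1$, taking $\epsilon=\delta$ gives regret at least $g\delta/8$.

Suppose the problem is not locally observable. Use Lemmas B.1 and B.2 with $\epsilon=\sqrt\delta$. If $\gamma>\sqrt\delta$, honest reporting has regret at least $\kappa\sqrt\delta$. Otherwise some deviation of cost at most $\delta$ has regret at least $g\sqrt\delta/8$.

Suppose the problem is not globally observable. Lemma A.1 with $X=V(A)$ gives a full-support $p_0$ and $a,b\in A(p_0)$ with $u_a-u_b\notin V(A)$. Choose $d$ orthogonal to $V(A)$ with $g>0$ and $\|d\|_1=1$. Then $\gamma=0$ for every mechanism, and Lemma B.1 with a fixed $\epsilon$ gives constant regret. □

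## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

Adding experts with constant signals shows that $R_n\ge R_1$. For the converse, pool the $n$ signals into one, take a proper mechanism for the pooled expert, and pay its score to all $n$ experts. A deviation by any one of them is a deviation of the pooled expert with the same cost and regret. So $R_n\le R_1$.

The lower bounds now follow from $R_1=R_2\ge R_2^{\rm red}$. The upper bounds $0$, $O(\sqrt\delta)$ and $O(1)$ in Appendix C hold for all structures. □

### D.2 A tool for lower bounds, and the endpoints

Let a single expert's posterior be uniform on a finite set $E$ of beliefs. Write $\pi_p$ and $t_p$ for the lottery and score vector after report $p\in E$. Call a proper mechanism *$r$-good* if every deviation of cost at most $\delta$ has regret below $r/|E|$. If no mechanism is $r$-good, then $R_1(\delta)\ge r/|E|$.

In an $r$-good mechanism, $\operatorname{reg}(\pi_p,p)<r$ for every $p\in E$. Define $G(p)=\max_{q\in E}t_q\cdot p$ on all of $\Delta(\Theta)$. This function is convex and $1$-Lipschitz in $\|\cdot\|_1$. By propriety, $t_p$ is a subgradient of $G$ at each $p\in E$. In particular, the slopes $t_p\cdot d$ are nondecreasing along any line with direction $d$.

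**Lemma D.1.** *Suppose that $q_\pm=q\pm sd\in E$, where $s>0$, and that $U(q_+)+U(q_-)-2U(q)\ge2r$. Then every $r$-good mechanism satisfies $(t_{q_+}-t_{q_-})\cdot d>\delta/(2s)$.*

*Proof.* We have $\operatorname{reg}(\pi_{q_-},q_+)+\operatorname{reg}(\pi_{q_-},q_-)\ge2r$, so the first term exceeds $r$. The deviation that reports $q_-$ in place of $q_+$ must therefore cost more than $\delta$. This gives $(t_{q_+}-t_{q_-})\cdot q_+>\delta$. Propriety gives $(t_{q_+}-t_{q_-})\cdot q_-\le0$. Subtract. □

For $\alpha=1$, take a nontrivial problem with two states and two actions, both of which reveal the state. Example 1 and Proposition 5.1 give $R_1(\delta)=\Theta(\delta)$.

For $\alpha=1/2$, take Example 2. Identify a belief with the probability that the batch is good, and let $d$ be the difference of the two point masses, so that $\|d\|_1=2$. Let $\delta<1$, $r=\sqrt\delta/8$ and $E=\{0,\frac34-2r,\frac34+2r,1\}$.

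At beliefs $0$ and $1$, an $r$-good mechanism inspects with probability below $4r$. By (1), the slopes there lie in $[-8r,8r]$. But by Lemma D.1, the slope rises by more than $\delta/(4r)=16r$ between the two middle beliefs. This is a contradiction, so $R_1(\delta)\ge\sqrt\delta/32$. Proposition 5.1 gives the matching upper bound.

### D.3 The upper bound for Example 3

As $\log\mu/\log\nu$ ranges over $(0,\infty)$, the exponent $\alpha$ ranges over $(1/2,1)$. For $\delta<1$, let $N\ge1$ be the least integer with $(\mu\nu^2)^{-N}\le\delta$. Put

$$\lambda=\nu^{-N},\qquad\gamma=(\mu\nu)^{-N}.$$

Then

$$\gamma\lambda\le\delta\le\mu\nu^2\gamma\lambda\qquad\text{and}\qquad\delta^\alpha/(\mu\nu)\le\gamma\le\delta^\alpha.\tag{3}$$

*Menus.* Let $\ell_j(\xi)=-\lambda(\mu^{-j}\xi_1+\nu^j\xi_2)$, so that $\ell_j(D\xi)=\ell_{j+1}(\xi)$. We also write $\ell_j$ for the function $\ell_j\circ\varphi$ on states. Let $L=\mu+\nu+1$ and $M=2L+4$.

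For each $a\in\{a_0,\dots,a_3\}$, we define a finite menu $\mathcal T_a\subset\mathbb R^\Theta$. All its vectors equal $-M$ on $Z_a$. Off $Z_a$ they are as follows.

- $\mathcal T_{a_0}$ has one vector, equal to $-2\lambda$.
- $\mathcal T_{a_1}$ and $\mathcal T_{a_2}$ have one vector equal to $\ell_j$ for each $0\le j\le N$.
- $\mathcal T_{a_3}$ has one vector for each $-1\le j\le N$. It equals $\ell_j$ on $F_1\cup\{o\}$ and $\ell_{j+1}$ on $F_3$. For $j=N$ only, we subtract a further $\gamma$ on $F_3$.

All values off the alarm sets lie in $[-L,0]$. Direct substitution, using $\mu,\nu\ge2$, shows that $\ell_{-1}\le\ell_0$ and $\ell_{N+1}-\gamma\le\ell_N$ at both $(1,0)$ and $(1,1)$. This gives the following property.

$(*)$ Let $a$ be a link and let $F_i$ be disjoint from $Z_a$. On $F_i$, each of $\ell_0,\dots,\ell_N$ coincides with some vector of $\mathcal T_a$, and each vector of $\mathcal T_a$ is pointwise at most one of $\ell_0,\dots,\ell_N$.

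Note also that $\ell_j(1,1)\le\ell_0(1,1)=-2\lambda$ for $0\le j\le N$. Let $G_a(p)=\max_{t\in\mathcal T_a}t\cdot p$.

**Lemma D.2.** *Let $a\ne b$ belong to $\{a_0,\dots,a_3\}$, and let $a$ be optimal at $p$. Then $G_a(p)-G_b(p)\ge\frac\lambda3(u_a-u_b)\cdot p$.*

*Proof.* Write $m_a=p(Z_a)$ and $m_b=p(Z_b)$. The states outside $Z_a\cup Z_b$ lie in $F_i\cup\{o\}$ for some $i$. Since $a$ is at least as good as $h_i$, we have $-u_a\cdot p\le m_a+m_b$. It follows that

$$m_a\le m_b/2,\qquad\text{and}\qquad p(o)\le m_b/3\ \text{ if }a=a_0.\tag{4}$$

Fix $t'\in\mathcal T_b$. By $(*)$ and the remark after it, some $t\in\mathcal T_a$ satisfies $t\ge t'$ outside $Z_a\cup Z_b\cup\{o\}$. The penalties $-M$ contribute $M(m_b-m_a)$ to $(t-t')\cdot p$. Apart from $o$, the remaining terms can be negative only on $Z_b\setminus Z_a$, where they are at least $-L$. By (4),

$$(t-t')\cdot p\ge(M/2-L)m_b+\big(t(o)-t'(o)\big)p(o)=2m_b+\big(t(o)-t'(o)\big)p(o).$$

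If $b=a_0$, the last term is $2\lambda p(o)$, and the total is at least $\lambda(m_b+p(o))$. If $a=a_0$, the last term is $-2\lambda p(o)$, and by (4) the total is at least $\lambda m_b$. Otherwise the last term vanishes, and the total is again at least $\lambda m_b$.

In each case the total is at least $-\frac\lambda3u_b\cdot p$. This suffices because $u_a\le0$. □

By (4), no two of $a_0,\dots,a_3$ are optimal at the same full-support belief. So every tie at such a belief involves an audit, and the problem is locally observable.

*The mechanism.* Let

$$\mathcal T=\big\{t-\tfrac\lambda3u_a:\ a\in\{a_0,\dots,a_3\},\ t\in\mathcal T_a\big\},\qquad\Phi(p)=\max_{t\in\mathcal T}t\cdot p.$$

Give audit $h_i$ the menu $\mathcal T_{h_i}=\mathcal T+\frac\lambda3u_{h_i}$. For every action $b$, every $t\in\mathcal T_b$ and every $p$,

$$t\cdot p\le\Phi(p)+\tfrac\lambda3u_b\cdot p.\tag{5}$$

If $b$ is optimal at $p$, some $t\in\mathcal T_b$ attains equality. For audits this holds by definition, and for the other actions by Lemma D.2. Assign such a pair $(b,t)$ to each reported posterior. By (5), an expert with posterior $p$ who obtains a pair $(b',t')$ by misreporting loses at least $\frac\lambda3\operatorname{reg}(b',p)$.

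It remains to realize the vectors $t$ as expected scores. Every $t\in\mathcal T_b$ has the form $\tilde t-\gamma\chi$, where $\chi\in\{0,\mathbf 1_{F_3}\}$ and $\tilde t\in V_b$. For a link's vector with index $j$, we realize $\tilde t$ by paying

$$-M,\qquad 0,\qquad -2\nu\lambda\mu^{-j},\qquad -2\nu\lambda\nu^j$$

after the outcomes "alarm", $0$, $1$ and $2$, respectively. For $a_0$ and the audits, $\tilde t=t$ is itself a function of the outcome. All these payments are bounded in absolute value by a constant $C_0\ge1$ that does not depend on $N$.

With probability $1-\gamma$, take $b$ and make these payments divided by $1-\gamma$. With probability $\gamma$, take $h_1$ and pay $-\chi(\theta)$. Finally, divide all payments by $2C_0$. Since $\gamma\le1/4$, the scores lie in $[-1,1]$, and their statewise expectation is $t/(2C_0)$.

The mechanism is proper. A deviation of cost at most $\delta$ has regret at most $3\gamma+6C_0\delta/\lambda$, which is $O(\delta^\alpha)$ by (3).

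### D.4 The lower bound for Example 3

Keep $N,\lambda,\gamma$ as above. Let $J=\lceil\log_2(1/\delta)\rceil\ge N$ and $r=\gamma/J^2$. By (3), we have $\delta\le r\le1/8$ for small $\delta$. We construct a set $E$ for which no mechanism is $r$-good. States are identified with their point masses.

*The beliefs.* For $0\le\xi_2\le\xi_1\le1$, let

$$p_i(\xi)=(1-\xi_1)\,o+(\xi_1-\xi_2)\,x_i+\xi_2\,y_i.$$

Let $\Xi$ consist of the points $D^j(1,0)$ for $0\le j<J$ and $D^j(1,\gamma)$ for $0\le j<N$. These points and their images under $D$ lie in the stated triangle, and $D^N(1,\gamma)=\mu^{-N}(1,1)$.

For each $\xi\in\Xi$, consider the three segments

$$[p_1(\xi),p_2(\xi)],\qquad[p_2(\xi),p_3(\xi)],\qquad[p_3(\xi),p_1(D\xi)].$$

Associate them with $a_1$, $a_2$ and $a_3$, respectively. Add the segment $[y_1,z]$, associate it with $a_0$, and set $\xi_1=1$ for it.

On each of these segments $[p,p']$, put into $E$ the *grid points* $(1-\tau)p+\tau p'$ with $\tau\in\{2^{-k},1-2^{-k}:1\le k\le J\}$. Writing $q_\tau=(1-\tau)z+\tau o$, also include $q_0$ and $q_{1/4\pm r}$. Then

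$$|E|\le2J(6J+1)+3\le17J^2.$$

Suppose some mechanism is $r$-good, and let $G$ be as in Appendix D.2.

*Step 1: $G$ is nearly equal at the ends of each segment.* Along a segment $[p,p']$, the associated action has utility $0$ and so is optimal. It does not see $p'-p$, and $\|p'-p\|_1\le2\xi_1$.

Every other action has utility at most $-1$ on all of $\operatorname{supp}(p)\setminus\{o\}$ or on all of $\operatorname{supp}(p')\setminus\{o\}$. Its regret at parameter $\tau$ is therefore at least $\min(\tau,1-\tau)\,\xi_1/\mu$. At a grid point, these actions together have probability at most $\mu r/(\xi_1\min(\tau,1-\tau))$. By (1), the score vector $t$ at that point satisfies

$$|t\cdot(p'-p)|\le\frac{2\mu r}{\min(\tau,1-\tau)}.$$

By convexity, $G$ changes by at most $2\mu r$ on each of the $2(J-1)$ intervals between consecutive grid points. By the Lipschitz bound, it changes by at most $2\cdot2^{-J}\le2r$ on each of the two end intervals. Hence

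$$|G(p)-G(p')|\le4\mu Jr.\tag{6}$$

*Step 2: $G(o)-G(z)$ is at most of order $\lambda$.* Let $f(\xi)=G(p_1(\xi))-G(o)$. This function is convex, and $f(0)=0$. Applying (6) three times gives

$$|f(\xi)-f(D\xi)|\le12\mu Jr\qquad\text{for all }\xi\in\Xi.$$

Follow the orbit of $(1,0)$ for $J$ steps. Since $|f(\mu^{-J},0)|\le2\mu^{-J}\le2\gamma$ and $J^2r=\gamma$, we get $f(1,0)\ge-(12\mu+2)\gamma$. The Lipschitz bound then gives $f(1,\gamma)\ge-(12\mu+4)\gamma$.

Next follow the orbit of $(1,\gamma)$ for $N\le J$ steps, and use convexity:

$$\mu^{-N}f(1,1)\ge f\big(\mu^{-N}(1,1)\big)\ge-(24\mu+4)\gamma.$$

Since $\mu^N\gamma=\lambda$ and $p_1(1,1)=y_1$, this says that $G(o)-G(y_1)\le(24\mu+4)\lambda$. Applying (6) to $[y_1,z]$, and using $Jr\le\lambda$, we obtain

$$G(o)-G(z)\le(28\mu+4)\lambda.\tag{7}$$

*Step 3: $G(o)-G(z)$ is much larger than $\lambda$.* Let $d=o-z$. The action $a_0$ does not see $d$, and every other action has regret at least $1$ at $z$. So (1) gives $t_z\cdot d\ge-2r$.

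We have $U(q_\tau)=\max\{-3\tau,\tau-1\}$. Its second difference at $1/4$ with step $r$ is $4r$. By Lemma D.1 and the monotonicity of slopes,

$$t_{q_{1/4+r}}\cdot d>\frac{\delta}{2r}-2r.$$

Use the subgradient at $z$ on $[0,1/4+r]$, and the subgradient at $q_{1/4+r}$ on $[1/4+r,1]$. The latter interval has length at least $1/2$. Together with $\delta\ge\gamma\lambda$, this gives

$$G(o)-G(z)\ge\frac{\delta}{4r}-2r\ge\Big(\frac{J^2}{4}-2\Big)\lambda.$$

For small $\delta$, this contradicts (7). So no mechanism is $r$-good, and

$$R_1(\delta)\ge\frac r{|E|}\ge\frac{\delta^\alpha}{17\mu\nu J^4}.$$

Together with Appendices D.2 and D.3, this proves Theorem 5.2. □
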